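# The optimal trade-off between residual replacement and delay of convergence for positive definite systems with inexact products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual replacement restores the accuracy that an iterative solver loses through errors in its recurrences. We determine, in a worst-case model, how the frequency of replacement limits the speed of convergence. The matrix and the preconditioner of a symmetric positive definite system are applied with relative energy-norm errors $\sin\theta_A$ and $\sin\theta_B$, both bounded away from one. Replacement steps use exact products, vector updates are exact, and the preconditioned spectrum lies in a known interval $[1/\kappa,1]$. Suppose that one replacement is allowed per $s$ iterations, and put $T=\sqrt\kappa\,s^{(\theta_A+\theta_B)/\pi}$. For large $\kappa$ and $s\le T$, the optimal number of iterations of a deterministic algorithm for a tolerance $\tau\le1/\kappa$ has order $T\log(1/\tau)$. It is attained by an iteration with no dot-products that removes the residual gap gradually. We also treat hierarchies in which products of non-increasing error $\eta_j<1$ are used about once per $2^j$ iterations, and exact products about once per $\sqrt\kappa$ iterations. The worst-case Conjugate Gradient rate is then attainable if and only if $\sum_j\eta_j<\infty$.

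**Key words.** Conjugate gradients, Residual replacement, Delay of convergence, Inexact products, Mixed precision, Lower bounds

## 1. Introduction

The Conjugate Gradient (CG) method [15] reduces the energy norm of the error in a symmetric positive definite (SPD) system by a factor $\tau$ in $O(\sqrt\kappa\log(1/\tau))$ iterations, where $\kappa$ bounds the preconditioned condition number. Implementations on current hardware often give up accuracy within an iteration to gain speed. They rearrange recurrences to hide communication [8], multiply in low precision [4], or apply the preconditioner through an inner iteration [11].

Local errors open a gap between the recursively updated residual and the true one [13]. The usual remedy is to recompute the residual from time to time [23, 25]. Cools, Yetkin, Agullo, Giraud and Vanroose [5] analyzed this gap for pipelined CG and proposed an automated strategy that recomputes the products with both the matrix and the preconditioner. They emphasized that replacements are expensive, observed delayed convergence, and left the effect of replacements on convergence open. Related analyses appear in [2, 14]. Behind any such strategy lies a question that does not depend on the CG variant: how fast can a solver converge if it may afford only a given number of replacements?

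The theory of inexact iterations mostly gives sufficient conditions for particular methods. See [10] for the Chebyshev iteration, [11, 16, 19] for variable preconditioning, and [6, 12, 22] for inexact matrix products. Giladi, Golub and Keller [9] found a constant inner tolerance to be optimal for the Chebyshev iteration among slowly varying ones. A randomized use of several accuracy levels in convex optimization is studied in [21].

The closest lower bounds concern a single kind of product. Chen, Epperly, Mahoney, Meyer and Urschel [3] determined the matrix-vector complexity for normal matrices whose spectrum omits a sector. Vasin and Gasnikov [24] showed that span methods with relative gradient error $\eta$ lose the accelerated rate when $\eta\log\kappa\to\infty$. They note that this rate was known to be attainable for $\eta=O(\kappa^{-1/4})$. Neither result lets the algorithm mix products of different accuracies, which is what residual replacement does.

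This paper answers the question above when the errors occur in the products. Let the matrix $A$ and the preconditioner $B=M^{-1}$ be applied with relative errors $\sin\theta_A$ and $\sin\theta_B$, bounded away from one. Let exact products be available once per $s_A$ and $s_B$ iterations, respectively. We show that the optimal iteration count has order $T\log(1/\tau)$, where

$$T=\sqrt\kappa\;s_A^{\theta_A/\pi}\,s_B^{\theta_B/\pi},\tag{1.1}$$

provided that $\kappa$ is large, $s_A,s_B\le T$ and $\tau\le1/\kappa$ (Theorem 3.4). Thus each inexact operator delays convergence by a power of its replacement period, and the two delays multiply. The lower bound allows arbitrary storage, dot-products and adaptive replacement criteria. The matching algorithm needs $O(\log^2\kappa)$ vectors and no dot-products.

We then allow a hierarchy of accuracies, with non-increasing errors $\eta_j<1$ available about once per $2^j$ iterations and exact products about once per $\sqrt\kappa$ iterations. The delay can be kept bounded exactly when $\sum_j\eta_j$ converges (Theorem 4.2). In particular, the CG rate is compatible with a bounded average number of correct digits per inexact product.

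The scope of these statements should be kept in mind. Replacements and vector updates are exact, which idealizes a mixed precision computation; in [5] all operations have the same precision. The lower bounds concern deterministic algorithms and the worst errors permitted by the model, not a particular rounding rule. The algorithms require spectral bounds, and superlinear convergence is not addressed.

Section 2 introduces the model and derives a lower bound for any number of accuracy levels. Section 3 constructs the iteration that attains (1.1). Hierarchical replacement is treated in Section 4, and Section 5 concludes.

## 2. Analysis of the delay of convergence caused by inexact products

The analysis combines the resisting oracle technique of Nemirovsky and Yudin [18] with an estimate of Bernstein–Walsh type, a kind of estimate also used in [3]. Errors are measured in energy norms, as in [12].

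Let $A$ and $B$ be real SPD matrices such that the spectrum of $BA$ lies in $[1/\kappa,1]$, with $\kappa\ge2$. Write $x^*=A^{-1}b$ and $\|v\|_H=(v^THv)^{1/2}$. For $H\in\{A,B\}$, a *product of accuracy* $\eta=\sin\theta$, with $0\le\theta<\pi/2$, returns a vector $\tilde H(v)$ such that

$$\|\tilde H(v)-Hv\|_{H^{-1}}\le\eta\,\|v\|_H.\tag{2.1}$$

The error is otherwise arbitrary and may depend on the whole history. For example, a bound $\|\mathrm{fl}(Av)-Av\|\le\epsilon'\|A\|\|v\|$ implies (2.1) with $\eta=\epsilon'\|A\|\|A^{-1}\|$. An inner solve with $M$ that has relative $M$-norm error $\eta$ satisfies (2.1) for $H=B$.

An *algorithm* receives $b$, $\kappa$ and the accuracies. It accesses $A$ and $B$ only through products, and may otherwise perform any exact deterministic computation. It *reaches tolerance* $\tau$ if its output satisfies $\|x^*-x\|_A\le\tau\|x^*\|_A$ in every dimension, for all admissible data and errors. The model is invariant under

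$$(A,B,b,x)\mapsto(S^TAS,\;S^{-1}BS^{-T},\;S^Tb,\;S^{-1}x),\qquad S\text{ invertible}.\tag{2.2}$$

We use two elementary formulas throughout. Put $k(y)=1/(2\cosh y)$. For $0<a\le a'$ and $\omega=e^v$,

$$\arg\frac{i\omega+a}{i\omega+a'}=\int_{\log a}^{\log a'}k(y-v)\,dy,\qquad \log\left|\frac{i\omega+a'}{i\omega+a}\right|=\int_{\log a}^{\log a'}\frac{dy}{1+e^{2(v-y)}}.\tag{2.3}$$

The kernel satisfies $\int k=\pi/2$, $|k'|\le k$ and $\int_y^\infty k=\arctan e^{-y}\le e^{-y}$. Other auxiliary notation is local to each section.

### 2.1. Rational functions with bounded phase

For $s\ge1$ and $0\le\varphi<\pi/2$, define

$$a_j=\frac{j^2}{s},\qquad h_j=\log\frac{a_{j+1}}{a_j}\le\frac2j,\qquad a_j'=a_j\exp\Big(\frac\varphi\pi h_je^{-h_j}\Big),\qquad \Lambda_{s,\varphi}(\sigma)=\prod_{1\le j\le\sqrt s}\frac{\sigma+a_j}{\sigma+a_j'}.$$

The interval $[\log a_j,\log a_j']$ lies in the cell $[\log a_j,\log a_{j+1}]$, on which $k(\cdot-v)$ varies by a factor of at most $e^{h_j}$. By (2.3), the phase of the $j$th factor is therefore at most $\varphi/\pi$ times the integral of $k(\cdot-v)$ over the cell. Hence

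$$0\le\arg\Lambda_{s,\varphi}(i\omega)\le\varphi/2\qquad(\omega\ge0).\tag{2.4}$$

The second integrand in (2.3) takes values in $[0,1]$ and is $1$-Lipschitz. Its integral over $[\log a_j,\log a_j']$ thus differs by $O(\varphi h_j^2)$ from $\varphi/\pi$ times its integral over the cell. The cells cover $[-\log s,0]$ and overshoot it by at most $\log4$. Since $\sum h_j^2<\infty$, we obtain, with an absolute implied constant,

$$|\Lambda_{s,\varphi}(i\omega)|=e^{O(\varphi)}\left|\frac{i\omega+1/s}{i\omega+1}\right|^{\varphi/\pi},\qquad\text{and also}\qquad\sum_j\frac1{a_j}\le2s.\tag{2.5}$$

### 2.2. A model problem with several accuracy levels

Suppose each $H\in\{A,B\}$ has levels $j=0,\dots,m$, where $m\ge1$, with angles

$$\pi/2>\theta_0^H\ge\dots\ge\theta_m^H=0.$$

Level $m$ is thus exact. Choose real numbers $s_1^H,\dots,s_m^H\ge1$ and put

$$\varphi_l^H=\theta_{l-1}^H-\theta_l^H,\qquad p_j^H=1+\sum_{l=1}^js_l^H,\qquad T=\sqrt\kappa\prod_{H,l}(s_l^H)^{\varphi_l^H/\pi}.\tag{2.6}$$

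We call $p_j^H$ the *price* of a level-$j$ product with $H$. Write $\Lambda_l^H=\Lambda_{s_l^H,\varphi_l^H}$, $\Pi_H=\prod_l\Lambda_l^H$ and $\Pi=\Pi_A\Pi_B$.

Let $0<\sigma_0\le1/\max s_l^H$ and $z=|i\omega+\sigma_0|/|i\omega+1|\in[\sigma_0,1]$. Each $s=s_l^H$ satisfies

$$z\le\left|\frac{i\omega+1/s}{i\omega+1}\right|\le\frac z{s\sigma_0}.$$

The exponents $\varphi_l^H/\pi$ sum to less than one. By (2.5), there is an absolute constant $C_1\ge1$ with

$$\frac z{C_1}\le|\Pi(i\omega)|\le C_1\frac z{\sigma_0}\frac{\sqrt\kappa}T.\tag{2.7}$$

Assume from now on that $\max s_l^H\le T/(2C_1^2)$, and take $\sigma_0=C_1^2/T$. Define

$$\lambda(\sigma)=\frac{\sigma_0^2-\sigma^2}{C_1^2(1-\sigma^2)\Pi(\sigma)\Pi(-\sigma)},\qquad \alpha_j^H(\sigma)=\cos\theta_j^H\prod_{l>j}\frac{\Lambda_l^H(-\sigma)}{\Lambda_l^H(\sigma)},\qquad U(\sigma)=\frac{\Pi_B(-\sigma)}{\Pi_B(\sigma)}.$$

On the imaginary axis, $\lambda=z^2/(C_1|\Pi|)^2$. By (2.4), $\alpha_j^H=e^{i\phi}\cos\theta_j^H$ with $|\phi|\le\theta_j^H$, and $|\arg U|\le\theta_0^B$. Together with (2.7), this gives

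$$1/\kappa\le\lambda\le1,\qquad|\alpha_j^H-1|\le\sin\theta_j^H,\qquad\operatorname{Re}U>0\qquad(\sigma=i\omega).\tag{2.8}$$

The effect of one product will be described by the functions

$$Q_j=\frac{\alpha_j^B}U=\cos\theta_j^B\prod_{l\le j}\frac{\Lambda_l^B(\sigma)}{\Lambda_l^B(-\sigma)},\qquad P_j=\lambda\alpha_j^AU=\frac{(\sigma_0^2-\sigma^2)\cos\theta_j^A}{C_1^2(1-\sigma^2)\Pi(\sigma)^2}\prod_{l\le j}\frac{\Lambda_l^A(\sigma)}{\Lambda_l^A(-\sigma)}.$$

They are real rational functions, finite at infinity, and $P_j(\sigma_0)=0$. Their poles $a$ in the closed right half-plane are real and satisfy $a\ge2\sigma_0$. Counting multiplicities and using (2.5),

$$\sum_{\text{such poles of }P_j}\frac1a\le2p_j^A,\qquad\sum_{\text{such poles of }Q_j}\frac1a\le2p_j^B.\tag{2.9}$$

Fix a budget $W$. Let $\mathcal F$ be the space of real polynomials of degree at most $W+1$ in the $P_j$ and $Q_j$. Let $d\mathbb P=\sigma_0\,d\omega/(\pi(\omega^2+\sigma_0^2))$ be the Poisson measure of the point $\sigma_0$.

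The real Gram matrix of a basis of $\mathcal F$, evaluated at $i\omega$, is even in $\omega$ and continuous on $[0,\infty]$. By Carathéodory's theorem its mean is a finite convex combination of its values. There are therefore nodes $\omega_1,\dots,\omega_{n_0}\in[0,\infty]$ and weights $w_r>0$ such that

$$\sum_rw_r|F(i\omega_r)|^2=\int|F(i\omega)|^2\,d\mathbb P\qquad(F\in\mathcal F).\tag{2.10}$$

Regard $\mathbb C^{n_0}$ as a real Euclidean space, on which a function acts by multiplication with its values at the points $i\omega_r$. The model problem is

$$A_0=\lambda,\qquad B_0=I,\qquad b_0=\big(\sqrt{w_r\lambda(i\omega_r)}\big)_r,$$

and its level-$j$ products are the linear maps $\lambda\alpha_j^A$ and $\alpha_j^B$. We append an orthogonal summand $\mathcal Z$ of dimension greater than $2W+2$. On $\mathcal Z$, all these operators and $U$ act as the identity, and $b_0$ vanishes. By (2.8), the problem and its products are admissible. By (2.10), $\|b_0\|_{A_0^{-1}}=1$.

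### 2.3. Reduction of an arbitrary algorithm to the model problem

Consider an algorithm whose products always have total price at most $W$. It makes at most $W$ products. We run it on the image of the model problem under (2.2), choosing $S$ as the run proceeds.

Set $\mathcal F_0=\mathbb R$ and $\mathcal F_t=\mathcal F_{t-1}+Z_t\mathcal F_{t-1}$. Here $Z_t=P_j$ if the $t$th product is a level-$j$ product with $A$, and $Z_t=Q_j$ if it is one with $B$. Put $\mathcal K_t=\mathcal F_tb_0\oplus\mathcal Z$.

Call the inputs of $A$-products and the outputs of $B$-products *primal*. Call $b$, the inputs of $B$-products and the outputs of $A$-products *dual*. After $t$ products, let $\mathcal X$ be the span of $Sv$ over the primal vectors $v$, and let $\mathcal Y$ be the span of $S^{-T}v$ over the dual ones. We maintain

$$\mathcal X\subset U\mathcal K_t,\qquad\mathcal Y\subset\mathcal K_t.\tag{2.11}$$

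This holds for $t=0$ with $S=I$. Suppose $G$ is invertible, $G$ fixes $\mathcal X$ pointwise, and $G^T$ fixes $\mathcal Y$ pointwise. Replacing $S$ by $GS$ then changes neither $b$ nor any previous answer, so it does not change the next request.

Let the next input be primal, with image $v$ under $S$. If $v\in\mathcal X$, take $G=I$. Otherwise, since $y^TUy>0$ for $y\ne0$, there is $v'\in U\mathcal Y$ with $v'-v\perp\mathcal Y$. Moreover,

$$\dim(\mathcal Z\cap\mathcal Y^\perp)>W+1\ge\dim(\mathcal X+\mathbb Rv).$$

After adding an element of $\mathcal Z\cap\mathcal Y^\perp$ to $v'$, we may thus assume that $v'\in U\mathcal K_t$ lies outside $\mathcal X+\mathbb Rv$. Choose $l\perp\mathcal X$ with $l^Tv=l^Tv'=1$, and put

$$G=I+(v'-v)l^T.$$

This matrix has determinant one, has the two fixing properties, and maps $v$ to $v'$. The new input now has its image in $U\mathcal K_t$. The image of the answer lies in $\lambda\alpha_j^AU\mathcal K_t\subset\mathcal K_{t+1}$.

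For a dual input, apply the same construction to $G^{-T}$, exchanging $\mathcal X$ and $\mathcal Y$ and starting from $v'\in U^{-1}\mathcal X\subset\mathcal K_t$. The image of the answer lies in $\alpha_j^B\mathcal K_t\subset U\mathcal K_{t+1}$. This proves (2.11).

### 2.4. A lower bound on the error

Treat the output $x$ as one more primal input, so that $Sx\in U\mathcal K_t$. Outside $\mathcal Z$, the residual $b_0-A_0Sx$ equals $Rb_0$, where $R=1-P_mF$ for some $F\in\mathcal F_t$. In particular $R(\sigma_0)=1$.

Let $\mathcal B(\sigma)=\prod(a-\sigma)/(a+\sigma)$, the product running over the right half-plane poles of $Z_1,\dots,Z_t,P_m$ with multiplicity. Then $R\mathcal B$ is bounded and analytic in that half-plane, and $|\mathcal B|=1$ on its boundary. By (2.10) and Poisson's formula,

$$\frac{\|x^*-x\|_A}{\|x^*\|_A}\ge\Big(\int|R\mathcal B|^2d\mathbb P\Big)^{1/2}\ge\mathcal B(\sigma_0)\ge\exp\Big(-4\sigma_0\sum\frac1a\Big).$$

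The last step uses $a\ge2\sigma_0$. By (2.9), the sum is at most $2(W+p_m^A)$. With $C_2=8C_1^2$ we have proved the following.

**Theorem 2.1.** *There is an absolute constant $C_2$ with the following property. In the notation (2.6), assume $\max s_l^H\le T/C_2$. If an algorithm reaches tolerance $\tau$ with products of total price at most $W$, then*

$$\log(1/\tau)\le C_2\,\frac{W+p_m^A}T.$$

If all products with $B$ are exact, then $U=I$. One may then take for $G$ an orthogonal map that fixes $\mathcal X+\mathcal Y$ and sends the remaining component of $v$ into $\mathcal Z$. Hence, in that case, the theorem also holds for unpreconditioned systems.

## 3. A Chebyshev-type iteration with gradual residual replacement

In this section each $H\in\{A,B\}$ has inexact products of accuracy $\eta_H=\sin\theta_H\le\eta_*<1$ and an integer replacement period $s_H\ge1$. We define $T$ by (1.1) and assume $s_A,s_B\le T$. Constants $c,C>0$ depend only on $\eta_*$. The assumption gives $T^{1-(\theta_A+\theta_B)/\pi}\le\sqrt\kappa$, so that $\log T\le C\log\kappa$.

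We modify the stationary Chebyshev iteration in two ways. First, a measured gap is not removed at once: a small multiple of it is subtracted in each of the following iterations. Second, short recurrences are applied before and after the preconditioner. They act as phase-lead filters in the sense of Bode [1], built from first-order factors as in [20]. The use of weighted quadratic inequalities and stability margins to study iterations follows [17, 26].

Let $0<\gamma\le1/4$ and $0<c_1\le\gamma$ be constants to be fixed below. Put

$$\sigma_0=\frac{c_1}T,\qquad\sigma_H=\frac\gamma{s_H}\ge\sigma_0,\qquad\rho=\frac{1+\sigma_0}{1-\sigma_0},\qquad\mu_H=1-\frac{1-\sigma_H}{\rho(1+\sigma_H)}.$$

Then $0<\mu_H\le4\gamma/s_H$ and $\rho^{s_H}\le2$.

For a sequence $v$, write $\hat v(\zeta)=\sum_{t\ge0}v_t\zeta^t$ and

$$\|v\|_\rho^2=\sum_t\rho^{2t}\|v_t\|^2=\int\|\hat v\|^2,$$

where $\int$ denotes the mean over $\zeta=\rho e^{i\psi}$, $|\psi|\le\pi$. The variable $\sigma=(\rho-\zeta)/(\rho+\zeta)$ maps the disc $|\zeta|<\rho$ onto the right half-plane, and $\zeta=1$ to $\sigma_0$. On the circle, $\sigma=i\omega$ with $|\omega|=\tan(|\psi|/2)$.

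A factor $(\sigma+a)/(\sigma+a')$ maps a sequence $v$ to the sequence $y$ given by

$$(1+a')\rho\,y_t-(1-a')y_{t-1}=(1+a)\rho\,v_t-(1-a)v_{t-1},\qquad y_{-1}=v_{-1}=0.$$

The filters $\Lambda_1$ and $\Lambda_2$ below are products of such factors. They are specified in Section 3.2.

**Algorithm 1** (gradual residual replacement). Set $x_0=0$, $r_0=b$, $p_{-1}=0$ and $F_A=F_B=0$. For $t=0,1,\dots$:

1. If $t>0$ and $s_A\mid t$, set $F_A:=(b-Ax_t)-r_t$, using an exact product.
2. If $t>0$ and $s_B\mid t$, set $F_B:=\sum_{i<t}u_i-B\sum_{i<t}g_i$, using an exact product.
3. $g_t:=(\Lambda_1r)_t$.
4. $u_t:=\tilde B(g_t)-\mu_BF_B$.
5. $p_t:=\rho^{-2}p_{t-1}+\tfrac18(\Lambda_2u)_t$.
6. $x_{t+1}:=x_t+p_t$.
7. $r_{t+1}:=r_t-\big(\tilde A(p_t)-\mu_AF_A\big)$.

### 3.1. Propagation of local errors under gradual replacement

Fix $H$, and write $s=s_H$ and $\mu=\mu_H$. Let $\delta_t$ be the error of the inexact product in iteration $t$. Let $\varepsilon_t=\delta_t-\mu F_H$ be the error that remains after correction. The gap $f_t=\sum_{i<t}\varepsilon_i$ is the quantity measured in steps 1 and 2, so

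$$f_{t+1}-f_t=\varepsilon_t=\delta_t-\mu f_{s\lfloor t/s\rfloor},\qquad f_0=0.\tag{3.1}$$

On the circle, define

$$d_H=\frac{|i\omega+\sigma_H|}{|i\omega+\sigma_0|}\in[1,1/\sigma_0],\qquad m_H=(1+s_H|\psi|)^{-1/4}.$$

The next lemma shows that the correction suppresses slowly varying errors and barely amplifies the others.

**Lemma 3.1.** *Let $\delta$ be finitely supported. Then $f_t\to0$, and $\hat\varepsilon$ is analytic on a neighbourhood of $|\zeta|\le\rho$. For an absolute constant $C_0$ and any inner product norm,*

$$\int d_H^2\,(1-C_0\gamma m_H)\,\|\hat\varepsilon\|^2\le\|\delta\|_\rho^2.\tag{3.2}$$

*Proof.* Once $\delta$ vanishes, the gap is multiplied by $1-s\mu$ over each block of $s$ steps. Since $0\le1-s\mu\le(1-\mu)^s<\rho^{-s}$, the first two claims follow.

Put $z_t=f_{t+1}-(1-\mu)f_t$ and $w_t=f_t-f_{s\lfloor t/s\rfloor}$. Then $\delta=z-\mu w$, and

$$\hat z=\frac{1-(1-\mu)\zeta}{1-\zeta}\,\hat\varepsilon=\frac{1-\sigma_0}{1+\sigma_H}\,\frac{\sigma+\sigma_H}{\sigma-\sigma_0}\,\hat\varepsilon.\tag{3.3}$$

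We claim that

$$|\langle z,w\rangle_\rho|\le Cs\Big(\int m_H\|\hat z\|^2\Big)^{1/2}\Big(\int m_H\|\hat\varepsilon\|^2\Big)^{1/2},\tag{3.4}$$

where, within this proof, $C$ is absolute. After all sequences are multiplied by $\rho^t$, the map $\varepsilon\mapsto w$ becomes the operator

$$(Ve)_t=\sum_{t_0\le i<t}\rho^{t-i}e_i,\qquad t_0=s\lfloor t/s\rfloor.$$

We consider $V$ on $\ell^2(\mathbb Z)$. Its norm is at most $2s$.

Let the Fourier transform of $e$ be supported in the band $2^j\le1+s|\psi|<2^{j+1}$, with $j\ge1$. Let $E\in\ell^2(\mathbb Z)$ solve $E_{t+1}=\rho(E_t+e_t)$. Since $|1-\rho e^{i\psi}|\ge|1-e^{i\psi}|\ge2|\psi|/\pi$, we have

$$\|E\|\le Cs2^{-j}\|e\|,\qquad\|\nabla E\|\le2\|e\|,$$

where $\nabla$ is the forward difference. Comparing $\|E_{t_0}\|^2$ with each $\|E_t\|^2$ in the same block and summing gives

$$s\sum_{t_0\in s\mathbb Z}\|E_{t_0}\|^2\le\|E\|^2+2s\|E\|\,\|\nabla E\|\le Cs^22^{-j}\|e\|^2.$$

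As $(Ve)_t=E_t-\rho^{t-t_0}E_{t_0}$, it follows that $\|Ve\|\le Cs2^{-j/2}\|e\|$. This also holds for $j=0$. The reflection $t\mapsto-1-t$ preserves the bands and conjugates $V$ to $V^*$, so $V^*$ obeys the same bound.

For sequences $e^{(i)}$ and $\tilde e^{(j)}$ in bands $i$ and $j$, we conclude that

$$|\langle e^{(i)},V\tilde e^{(j)}\rangle|\le Cs\,2^{-(i+j)/4}\|e^{(i)}\|\,\|\tilde e^{(j)}\|.$$

Summing over $i$ and $j$ and using $\sum_j2^{-j/4}\|e^{(j)}\|\le C\big(\sum_j2^{-j/4}\|e^{(j)}\|^2\big)^{1/2}$ proves (3.4).

Finally, (3.3) gives $(1-4\gamma/s)d_H^2\|\hat\varepsilon\|^2\le\|\hat z\|^2\le d_H^2\|\hat\varepsilon\|^2$. Hence

$$\|\delta\|_\rho^2\ge\|z\|_\rho^2-2\mu|\langle z,w\rangle_\rho|\ge\int d_H^2\Big(1-\frac{4\gamma}s-C\gamma m_H\Big)\|\hat\varepsilon\|^2.$$

Since $1/s\le Cm_H$, this implies (3.2). ∎

### 3.2. Choice of the filters

Fix $\gamma\le1/4$ with $C_0\gamma\le(1-\eta_*)/4$, and define

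$$\bar\eta=\frac{1+\eta_*}2,\qquad\Delta=\frac{1-\eta_*}{4\log(1/\sigma_0)},\qquad\eta_H'=\eta_H+\Delta=\sin\theta_H',\qquad\beta_H=\frac{\eta_H'}{d_H(1-C_0\gamma m_H)}.$$

Then $0<\beta_H\le(1+3\eta_*)/(3+\eta_*)\le\bar\eta$. One may think of $\beta_H$ as the error level that remains at frequency $\omega$.

Let $\sigma_+$ and $\sigma_-$ be the larger and the smaller of $\sigma_A,\sigma_B$, and put $D=(\sigma+\sigma_+)/(\sigma+\sigma_-)$.

**Lemma 3.2.** *There is a product $\Lambda$ of at most $C\log^2(1/\sigma_0)$ factors $(\sigma+a)/(\sigma+a')$, with $0<a\le a'$, such that $L=D\Lambda^2$ and $\phi(\omega)=\arg L(i\omega)$ satisfy:*

1. *$0<\phi(\omega)<\pi$ for $0<\omega<\infty$;*
2. *$\phi(\omega)\ge\arcsin\beta_A+\arcsin\beta_B$ for $\sigma_0\le\omega\le1$;*
3. *$L(0)\ge c\,\kappa/T^2$.*

*The constants do not depend on $c_1$.*

*Proof.* Write $y_0,y_H,y_\pm$ for the logarithms of $\sigma_0,\sigma_H,\sigma_\pm$. Let $\operatorname{dist}(y)$ be the distance from $y$ to $\{y_0,y_A,y_B,0\}$. Fix $\nu_*$ with $\frac4\pi\arcsin\bar\eta<\nu_*<2$. For a constant $\ell\ge2$, define on $I=[y_0-\ell,\ell]$

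$$\nu_0=\frac2\pi\sum_H\theta_H'\mathbf 1_{[y_H,\infty)},\qquad\chi(y)=\min\{1,e^{(\ell-\operatorname{dist}(y))/4}\},\qquad\nu=\nu_0+(\nu_*-\nu_0)\chi.$$

Then $0<\nu\le\nu_*$ and $\nu_*-\nu_0\ge c$. We first show that, for $\ell$ large enough,

$$\int_I\nu(y)k(y-v)\,dy\ge\sum_H\arcsin\beta_H(e^v)\qquad(y_0\le v\le0).\tag{3.5}$$

For $y_0\le v\le y_H$, we have $1/d_H\le\sqrt2\,e^{v-y_H}$. For $y_H\le v\le0$, we have $\beta_H\le\min\{\bar\eta,\eta_H'+m_H\}$, and $m_H\le(\gamma e^{v-y_H})^{-1/4}$ because $|\psi|\ge\omega$. Since $\arcsin$ is Lipschitz on $[0,\bar\eta]$, in both cases

$$\arcsin\beta_H\le\frac2\pi\theta_H'\arctan e^{v-y_H}+Ce^{-|v-y_H|/4}.$$

The arctangent equals $\int_{y_H}^\infty k(y-v)\,dy$, and the part of this integral beyond $\ell$ is at most $e^v$. Therefore

$$\sum_H\arcsin\beta_H\le\int_I\nu_0(y)k(y-v)\,dy+Ce^{-\operatorname{dist}(v)/4},\tag{3.6}$$

with $C$ independent of $\ell$.

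If $\operatorname{dist}(v)\ge\ell/2$, integration over $[v-1,v+1]$ gives

$$\int_I(\nu-\nu_0)(y)\,k(y-v)\,dy\ge c\chi(v)\ge c\,e^{\ell/8}e^{-\operatorname{dist}(v)/4}.$$

This exceeds the last term of (3.6) when $\ell$ is large. If $\operatorname{dist}(v)\le\ell/2$, then $\nu=\nu_*$ on $[v-\ell/2,v+\ell/2]$. The left side of (3.5) is then at least $\nu_*(\pi/2-2e^{-\ell/2})$, which exceeds $2\arcsin\bar\eta$ when $\ell$ is large. We fix such an $\ell$, and (3.5) follows.

Next, for a small constant $h_0\le1/8$, divide $I$ into $\lceil|I|^2/h_0\rceil$ cells $I_j$ of equal length $h\le h_0/|I|$. Let $\log a_j$ be the left endpoint of $I_j$, and set

$$\log\frac{a_j'}{a_j}=\frac{e^{2h}}2\int_{I_j}\big(\nu+\mathbf 1_{[y_-,y_+]}\big)\le2h,\qquad\Lambda=\prod_j\frac{\sigma+a_j}{\sigma+a_j'}.$$

On an interval of length $2h$, the kernel varies by a factor of at most $e^{2h}$. Twice the phase of the $j$th factor thus lies between $1$ and $e^{4h}$ times $\int_{I_j}(\nu+\mathbf 1_{[y_-,y_+]})\,k(\cdot-v)$. Also, $\arg D=-\int_{y_-}^{y_+}k(\cdot-v)$. Consequently

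$$\int_I\nu\,k(\cdot-v)\le\phi(e^v)\le\frac\pi2\big(\nu_*+3(e^{4h}-1)\big).$$

For small $h_0$, this proves (1) and (2). Finally,

$$-\log L(0)\le\int_I\nu+3(e^{2h}-1)|I|\le\frac2\pi\sum_H\theta_H'|y_H|+C\le\frac2\pi\sum_H\theta_H\log s_H+C.$$

The last step uses $(\theta_H'-\theta_H)|y_H|\le C\Delta|y_0|\le C$. By (1.1), this is (3). ∎

We take $(\Lambda_1,\Lambda_2)=(D\Lambda,\Lambda)$ if $\sigma_A\ge\sigma_B$, and $(\Lambda,D\Lambda)$ otherwise. Thus $\Lambda_1\Lambda_2=L$, and $|\Lambda_1/\Lambda_2|=d_A/d_B$ on the circle. By Lemma 3.2(3), we can fix $c_1\le\gamma$ so small that

$$\frac{L(0)}{140\,\sigma_0^2}\ge\frac\kappa{(1-\bar\eta)^2}.\tag{3.7}$$

### 3.3. Convergence of the iteration

By (2.2) we may assume $B=I$, so that the spectrum of $A$ lies in $[1/\kappa,1]$. To estimate a given iterate $x_N$, set all local errors to zero from iteration $N$ onward. This is admissible, leaves $x_N$ unchanged, and makes Lemma 3.1 applicable.

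Put

$$G_1=\frac{\zeta\Lambda_1}{1-\zeta}=\frac{(1+\sigma_0)(1-\sigma)}{2(\sigma-\sigma_0)}\Lambda_1,\qquad G_2=\frac{\Lambda_2}{8(1-\zeta/\rho^2)}=\frac{(1+\sigma_0)(1+\sigma)}{16(\sigma+\sigma_0)}\Lambda_2,$$

$$K=G_1G_2=\frac{(1+\sigma_0)^2}{32}\,\frac{1-\sigma^2}{\sigma^2-\sigma_0^2}\,L.$$

The recurrences of Algorithm 1 become

$$(1-\zeta)\hat r=b-\zeta(A\hat p+\hat\varepsilon_A),\qquad\hat g=\Lambda_1\hat r,\qquad\hat p=G_2(\hat g+\hat\varepsilon_B).\tag{3.8}$$

In the closed right half-plane, $\Lambda(0)\le|\Lambda|\le1$. There we also have $|D|\le2$ for $|\sigma|\ge1$, and $|D|\ge D(0)/2$ for $|\sigma|\le\sigma_0$. With $\sigma_0\le1/4$ and (3.7), these bounds give

$$|K|\le\frac\rho8<\frac14\quad(|\sigma|\ge1),\qquad|K|\ge\frac\kappa{(1-\bar\eta)^2}\quad(|\sigma|\le\sigma_0).\tag{3.9}$$

*The weighted norms are finite.* Let $\lambda\in[1/\kappa,1]$. We check that $1+\lambda K$ has no zero in the closed right half-plane, including infinity. By (3.9), there is none with $|\sigma|\ge1$ or $|\sigma|\le\sigma_0$. On $(\sigma_0,1)$ we have $K>0$.

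If $\operatorname{Im}\sigma>0$ and $\operatorname{Re}\sigma\ge0$, then $\operatorname{Im}L>0$, by Lemma 3.2(1) and the maximum principle in the quadrant. In that region $(\sigma^2-\sigma_0^2)/(1-\sigma^2)$ has nonnegative imaginary part, so it is not a negative multiple of $L$. The lower quadrant follows by conjugation.

As $K$ has a simple pole at $\zeta=1$, the matrix $(1-\zeta)(I+KA)$ is analytic and invertible on $|\zeta|\le\rho$. From (3.8),

$$(1-\zeta)(I+KA)\hat r=b-\zeta(AG_2\hat\varepsilon_B+\hat\varepsilon_A).$$

Hence $\hat r$, $\hat g$ and $\hat p$ are analytic on a neighbourhood of the closed disc. In particular $b-Ax_t=r_t+f_t\to0$, where $f$ is the gap for $A$.

*An inequality at each frequency.* Put $q_t=A^{1/2}p_t$ and, on the circle,

$$v_B=\sqrt{d_B}\,\hat g,\quad e_B=\sqrt{d_B}\,\hat\varepsilon_B,\quad v_A=\sqrt{8d_A}\,\hat q,\quad e_A=\sqrt{8d_A}\,A^{-1/2}(\hat\varepsilon_A-b/\zeta).$$

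Since $|G_1/G_2|=8d_A/d_B$, equations (3.8) take the form

$$v_B=-c_BA^{1/2}(v_A+e_A),\qquad v_A=c_AA^{1/2}(v_B+e_B),\qquad|c_A|=|c_B|,\quad c_Ac_B=K.\tag{3.10}$$

We claim that

$$\sum_H\beta_H\|v_H\|^2\le\sum_H\|e_H\|^2/\beta_H.\tag{3.11}$$

By conjugate symmetry, it suffices to consider $\omega\ge0$. Write $v=(v_A,v_B)$ and $e=(e_A,e_B)$. By (3.9) and (3.10), $\|v\|\le\frac12\|v+e\|$ when $\omega\ge1$, and $\|v+e\|\le(1-\bar\eta)\|v\|$ when $\omega\le\sigma_0$. In both cases $\|e\|\ge\bar\eta\|v\|$. This implies (3.11), because $\beta_H\le\bar\eta$.

For $\sigma_0\le\omega\le1$ we have $K=-|K|e^{i\phi}$. By Lemma 3.2, we can split $\phi=\phi_A+\phi_B$ with $\arcsin\beta_H\le\phi_H\le\pi/2$. Let $z_H=(v_H+e_H)^*v_H$. By (3.10), $z_B=e^{i\phi}\bar z_A$, so the numbers $e^{-i\phi_A}z_A$ and $e^{-i\phi_B}z_B$ are complex conjugates. Therefore

$$0=\sum_H\operatorname{Im}(e^{-i\phi_H}z_H)\le\sum_H\big(-\beta_H\|v_H\|^2+\|v_H\|\,\|e_H\|\big).$$

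The Cauchy–Schwarz inequality now gives (3.11).

*The error bound.* Integrate (3.11), and apply (3.2) and (2.1) to each operator. Using $d_A\le1/\sigma_0$ for the term containing $b$, we find

$$\eta_B'\|g\|_\rho^2+8\eta_A'\|q\|_\rho^2\le\frac{\eta_B^2}{\eta_B'}\|g\|_\rho^2+\frac8{\eta_A'}\Big(\eta_A\|q\|_\rho+\frac{\|x^*\|_A}{\sigma_0}\Big)^2.$$

Since $\eta_B\le\eta_B'$ and $\eta_A'-\eta_A=\Delta$, it follows that $\|q\|_\rho\le\|x^*\|_A/(\Delta\sigma_0)$. As $x_t\to x^*$,

$$\|x^*-x_N\|_A\le\sum_{t\ge N}\|q_t\|\le\frac{\rho^{-N}\|q\|_\rho}{\sqrt{1-\rho^{-2}}}\le\frac{e^{-2\sigma_0N}}{\Delta\,\sigma_0^{3/2}}\|x^*\|_A.$$

We have proved the following.

**Theorem 3.3.** *Let $\eta_A,\eta_B\le\eta_*<1$ and $s_A,s_B\le T$. For all errors satisfying (2.1), Algorithm 1 gives*

$$\|x^*-x_N\|_A\le CT^2e^{-cN/T}\|x^*\|_A.$$

*It stores $O(\log^2\kappa)$ vectors, performs $O(\log^2\kappa)$ vector updates per iteration, and computes no dot-products.*

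### 3.4. The optimal number of iterations

Let $N_*(\tau)$ be the least $N$ for which some algorithm reaches tolerance $\tau$ using, for each $H\in\{A,B\}$, at most $N$ inexact products and at most $N/s_H$ exact products. The exact products may be applied to any vectors, at adaptively chosen times.

**Theorem 3.4.** *For each $\eta_*<1$ there are $c,C,\kappa_0>0$ with the following property. Let $\eta_A,\eta_B\le\eta_*$, $\kappa\ge\kappa_0$ and $0<\tau\le1/\kappa$. Let the positive integers $s_A,s_B$ be at most $T=\sqrt\kappa\,s_A^{\theta_A/\pi}s_B^{\theta_B/\pi}$. Then*

$$c\,T\log(1/\tau)\le N_*(\tau)\le C\,T\log(1/\tau).$$

*Proof.* The upper bound follows from Theorem 3.3, since $\log T\le C\log(1/\tau)$.

For the lower bound, put $a=\frac2\pi\arcsin\eta_*<1$. Apply Theorem 2.1 with $m=1$ and $s_1^H=\max\{1,\epsilon s_H\}$, where $0<\epsilon<1$. The corresponding quantity $T'$ in (2.6) satisfies $T'\ge\max\{\epsilon^aT,\sqrt\kappa\}$. Thus $s_1^H\le T'/C_2$ once $\epsilon^{1-a}\le1/C_2$ and $\kappa\ge C_2^2$.

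The total price is at most $2N+\sum_H(1+s_H)N/s_H\le6N$, and $p_1^A\le2T'/C_2$. Hence $\log(1/\tau)\le6C_2N/T'+2$. This gives the claim for large $\kappa_0$. ∎

With $R_H=N_*/s_H$ exact products, the theorem can be written as

$$N_*^{\,1-(\theta_A+\theta_B)/\pi}\,R_A^{\theta_A/\pi}\,R_B^{\theta_B/\pi}\asymp\sqrt\kappa\,\log(1/\tau).$$

The classical CG count is thus a weighted geometric mean of the numbers of inexact and exact products. In the range of the theorem, the delay is bounded if and only if $\eta_A\log s_A+\eta_B\log s_B$ is bounded.

At the endpoint $s_A=s_B\asymp T$, which corresponds to iterative refinement, the exponent of $\kappa$ is $\pi/(2\pi-2\theta_A-2\theta_B)$. This equals the exponent in [3] for a spectrum filling a sector of half-angle $\theta_A+\theta_B$.

## 4. Hierarchical residual replacement

By Theorem 3.4, an algorithm with a single inexact level and exact products once per $\sqrt\kappa$ iterations needs accuracy $O(1/\log\kappa)$ to retain the CG rate. We now show that most products can be much less accurate if intermediate levels are available.

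Let each $H$ have products $\tilde H_j$ of non-increasing accuracies $\eta_j^H\le\eta_*<1$, for $j\ge0$. Put $\eta_j=\max\{\eta_j^A,\eta_j^B\}$. The idea is to replace the products of a completed block of $2^j$ vectors by one level-$j$ product of their sum. This combines grouped updates [23] with dyadic prefix sums [7].

### 4.1. Dyadic accumulation of products

Let $N=2^J$ be the least power of two with $N\ge\sqrt\kappa$. Put $\xi_j=2^{(j-J)/2}$ and

$$w_{-1}=1,\qquad w_j=\frac{w_{j-1}}{1+\eta_j+\xi_j}\quad(0\le j<J),\qquad w=w_{J-1}.$$

Since $\sum_{j<J}\xi_j<3$, we have $w\ge\exp(-3-\sum_{j<J}\eta_j)$.

For vectors $v_0,\dots,v_{N-1}$, write $v_I=\sum_{t\in I}v_t$. Let $\mathcal D_t$ be the partition of $\{0,\dots,t-1\}$ into dyadic intervals given by the binary expansion of $t$. Define

$$Y_t^H(v)=\sum_{I\in\mathcal D_t}w_{j(I)}\tilde H_{j(I)}(v_I),\qquad|I|=2^{j(I)},$$

where each product is computed once and stored while it is needed. Step $t>0$ requires one new product, whose level is the exponent of $2$ in $t$. The storage is $O(J)$ vectors.

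An interval $I$ belongs to $\mathcal D_t$ exactly when it is the left half of a dyadic interval whose right half $I'$ contains $t$. For such a pair of length $2^j$, (2.1) gives

$$2v_{I'}^T\tilde H_j(v_I)\ge\|v_{I\cup I'}\|_H^2-(1+\eta_j)\big(\|v_I\|_H^2+\|v_{I'}\|_H^2\big).$$

Let $E_j^H=\sum_{|I|=2^j}\|v_I\|_H^2$, the sum running over the dyadic intervals in $\{0,\dots,N-1\}$. Multiplying by $w_j$ and summing, the terms telescope:

$$2\sum_{t<N}v_t^TY_t^H(v)\ge\sum_{j<J}w_j\big(E_{j+1}^H-(1+\eta_j)E_j^H\big)\ge w\sum_{j\le J}\xi_jE_j^H-E_0^H.\tag{4.1}$$

### 4.2. The iteration and its convergence

Put $a=2/(1-\eta_*)$ and $h=1/(4a^2)$.

**Algorithm 2** (one cycle of hierarchical replacement). Given $x$, compute $r=b-Ax$ exactly. For $t=0,\dots,N-1$:

1. $p_t':=h\,Y_t^B(g)$.
2. $g_t:=h\big(r-Y_t^A(p)-a\tilde A_0(p_t')\big)$.
3. $p_t:=p_t'+ha\tilde B_0(g_t)$.

Return $x_+=x+\frac w2d$, where $d=\sum_tp_t$.

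Assume again that $B=I$. Evaluating $g_t^Tp_t/h$ once from step 2 and once from steps 1 and 3 yields

$$r^Tp_t=p_t^TY_t^A(p)+g_t^TY_t^B(g)+a\big(p_t^T\tilde A_0(p_t')+g_t^T\tilde B_0(g_t)\big).\tag{4.2}$$

Write $P=\|p_t'\|_A$ and $G=\|g_t\|$. Then $\|p_t-p_t'\|_A\le2haG\le G/4$. By (2.1), twice the last term of (4.2) is at least

$$2\big(2P^2+2G^2-4ha^2PG\big)\ge3P^2+3G^2\ge\|p_t\|_A^2+\|g_t\|^2+\|p_t'\|_A^2.$$

Sum (4.2) over $t$, and apply (4.1) to $p$ with $H=A$ and to $g$ with $H=B$. The terms $-E_0^H$ are absorbed, and we obtain

$$2r^Td\ge wQ,\qquad Q:=\sum_{j\le J}\xi_j\big(E_j^A+E_j^B\big)+\sum_t\|p_t'\|_A^2.\tag{4.3}$$

Averaging step 2 over $t$ gives

$$r=\frac1{hN}\sum_tg_t+\frac1N\sum_tY_t^A(p)+\frac aN\sum_t\tilde A_0(p_t').$$

In the $A^{-1}$-norm, the first term is at most $\sqrt{\kappa E_J^B}/(hN)\le4a^2\sqrt Q$. The third is at most $2a\sqrt Q$. An interval of length $2^j$ occurs in at most $2^j$ of the partitions $\mathcal D_t$, so the second term is at most

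$$2\sum_{j<J}2^{j-J}\sum_{|I|=2^j}\|p_I\|_A\le2\sum_{j<J}\xi_j\sqrt{E_j^A}\le4\sqrt Q.$$

Since $a\ge2$, it follows that $\|x^*-x\|_A=\|r\|_{A^{-1}}\le6a^2\sqrt Q$. On the other hand, (4.3) and $\|d\|_A^2=E_J^A\le Q$ imply

$$\|x^*-x_+\|_A^2=\|x^*-x\|_A^2-w\,r^Td+\frac{w^2}4\|d\|_A^2\le\|x^*-x\|_A^2-\frac{w^2}4Q.$$

Combining the two estimates gives the following.

**Proposition 4.1.** *A cycle of Algorithm 2 uses one exact product and at most $3N/2^j$ products of level $j$, where $N<2\sqrt\kappa$. For all errors satisfying (2.1),*

$$\|x^*-x_+\|_A^2\le\Big(1-\frac{w^2}{144a^4}\Big)\|x^*-x\|_A^2.$$

### 4.3. A necessary and sufficient condition for the CG rate

We say that the hierarchy *supports the CG rate* if there is a constant $\Gamma$ with the following property. For all $\kappa\ge2$ and $0<\tau\le1/2$, some algorithm reaches tolerance $\tau$ using

- at most $\Gamma\,2^{-j}\sqrt\kappa\log(1/\tau)$ products of level $j$, for every $j\ge0$, and
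- at most $\Gamma\log(1/\tau)$ additional exact products.

**Theorem 4.2.** *Let $(\eta_j^A)$ and $(\eta_j^B)$ be non-increasing sequences in $[0,1)$. The hierarchy supports the CG rate if and only if*

$$\sum_{j\ge0}\big(\eta_j^A+\eta_j^B\big)<\infty.$$

*Proof.* If the sum is finite, then $w$ is bounded below independently of $\kappa$. By Proposition 4.1, $O(\log(1/\tau))$ cycles started from $x=0$ suffice.

Conversely, suppose the hierarchy supports the CG rate. Fix $m\ge1$, and take $\kappa$ with $\sqrt\kappa\ge C_22^m$. Answer all requests of level at least $m$ exactly, which is admissible. We apply Theorem 2.1 with $s_l^H=(3/2)^l$, so that $p_j^H\le3(3/2)^j$.

At most $3\Gamma2^{-m}\sqrt\kappa\log(1/\tau)$ products are charged the price of level $m$. The total price is therefore at most

$$\Gamma\sqrt\kappa\log(1/\tau)\Big(3\sum_{j<m}(3/4)^j+9(3/4)^m\Big)\le21\,\Gamma\sqrt\kappa\log(1/\tau).$$

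Letting $\tau\to0$ in Theorem 2.1 gives $T\le21C_2\Gamma\sqrt\kappa$. Summation by parts in (2.6) gives

$$\log\frac T{\sqrt\kappa}=\frac{\log(3/2)}\pi\sum_{j<m}\big(\arcsin\eta_j^A+\arcsin\eta_j^B\big).$$

These partial sums are thus bounded independently of $m$. ∎

As an example, suppose that a product of accuracy $\eta$ costs $O(\eta^{-q})$ for some fixed $q$. This includes costs proportional to the number of correct digits. With $\eta_j=(j+2)^{-2}$, both $\sum_j\eta_j$ and $\sum_j2^{-j}\eta_j^{-q}$ converge. All the inexact products of Algorithm 2 then have total cost $O(\sqrt\kappa\log(1/\tau))$.

## 5. Conclusions

In the error model (2.1), with exact vector updates and exact replacements, the cost of infrequent residual replacement can be determined up to a constant factor. In the range of Theorem 3.4, an operator with relative error $\sin\theta$ and replacement period $s$ delays convergence by the factor $s^{\theta/\pi}$. No deterministic replacement criterion avoids this delay in the worst case, and a periodic schedule with gradual correction attains it. With a hierarchy of accuracies, the delay remains bounded exactly when the errors are summable over the dyadic time scales.

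The constants in both algorithms were chosen to keep the proofs short, and neither algorithm has been tested numerically. It remains open to include rounding errors in the vector recurrences, which matter for pipelined CG, and to extend the lower bound to randomized algorithms. Another question is whether gradual replacement can be combined with the spectral adaptivity of CG.

## References

[1] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[2] E. Carson, M. Rozložník, Z. Strakoš, P. Tichý and M. Tůma, The numerical stability analysis of pipelined conjugate gradient methods: historical context and methodology, *SIAM J. Sci. Comput.* 40 (2018).

[3] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

[4] M. A. Clark, R. Babich, K. Barros, R. C. Brower and C. Rebbi, Solving lattice QCD systems of equations using mixed precision solvers on GPUs, *Comput. Phys. Commun.* 181 (2010).

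[5] S. Cools, E. F. Yetkin, E. Agullo, L. Giraud and W. Vanroose, Analyzing the effect of local rounding error propagation on the maximal attainable accuracy of the pipelined Conjugate Gradient method, *SIAM J. Matrix Anal. Appl.* 39 (2018); arXiv:1601.07068.

[6] J. van den Eshof and G. L. G. Sleijpen, Inexact Krylov subspace methods for linear systems, *SIAM J. Matrix Anal. Appl.* 26 (2004).

[7] P. M. Fenwick, A new data structure for cumulative frequency tables, *Softw. Pract. Exper.* 24 (1994).

[8] P. Ghysels and W. Vanroose, Hiding global synchronization latency in the preconditioned Conjugate Gradient algorithm, *Parallel Comput.* 40 (2014).

[9] E. Giladi, G. H. Golub and J. B. Keller, Inner and outer iterations for the Chebyshev algorithm, *SIAM J. Numer. Anal.* 35 (1998).

[10] G. H. Golub and M. L. Overton, The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems, *Numer. Math.* 53 (1988).

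[11] G. H. Golub and Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, *SIAM J. Sci. Comput.* 21 (1999).

[12] S. Gratton, E. Simon, D. Titley-Peloquin and Ph. L. Toint, Minimizing convex quadratics with variable precision conjugate gradients, *Numer. Linear Algebra Appl.* 28 (2021).

[13] A. Greenbaum, Estimating the attainable accuracy of recursively computed residual methods, *SIAM J. Matrix Anal. Appl.* 18 (1997).

[14] A. Greenbaum, H. Liu and T. Chen, On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic, *SIAM J. Sci. Comput.* 43 (2021).

[15] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952).

[16] A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.* 29 (2007).

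[17] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] Y. Notay, Flexible conjugate gradients, *SIAM J. Sci. Comput.* 22 (2000).

[20] A. Oustaloup, F. Levron, B. Mathieu and F. M. Nanot, Frequency-band complex noninteger differentiator: characterization and synthesis, *IEEE Trans. Circuits Syst. I* 47 (2000).

[21] A. Paing and A. Jacot, Convex optimization is free when accuracy is expensive, arXiv:2609.35418, 2026.

[22] V. Simoncini and D. B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, *SIAM J. Sci. Comput.* 25 (2003).

[23] G. L. G. Sleijpen and H. A. van der Vorst, Reliable updated residuals in hybrid Bi-CG methods, *Computing* 56 (1996).

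[24] A. Vasin and A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643, 2026.

[25] H. A. van der Vorst and Q. Ye, Residual replacement strategies for Krylov subspace iterative methods for the convergence of true residuals, *SIAM J. Sci. Comput.* 22 (2000).

[26] W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou, Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm, arXiv:2409.19882, 2024.
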